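# The Price of Independent Residuals: What the HSIC-Loss Learns without Additive Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

The HSIC-loss trains a model by making its residuals independent of its inputs. Its guarantees assume additive independent noise, yet it is also used for classification, where this assumption fails. We ask what the loss learns when the noise depends on the input. We show that a flexible model can still drive the loss to zero, by using the input as a source of artificial noise. The resulting residual laws are exactly the common multiples, under convolution, of the conditional laws of the label. We give a necessary and sufficient condition for a common multiple to exist, and determine the smallest squared error of such models up to an absolute constant. This error is incurred on every target distribution, and its worst case is governed by the third moment of the noise. For binary labels flipped with probability $p$, every sequence of classifiers with vanishing loss has limiting error $p$ on the clean labels. The same failure occurs in a well-specified logistic regression in the plane.

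## 1. Introduction

A model whose errors look the same at every input should be insensitive to a change in the input distribution. Following Mooij et al. (2009), Greenfeld and Shalit (2020) turn this idea into a method for unsupervised covariate shift. They minimize the Hilbert-Schmidt Independence Criterion (HSIC) between the instance $X$ and the residual $Y-h(X)$. Their analysis assumes

$$Y=f^\star(X)+\varepsilon,\qquad \varepsilon \text{ independent of } X. \tag{1}$$

They also argue that the loss is useful beyond (1), and their strongest experiments are in classification.

When (1) fails, no predictor has residuals that are exactly independent of $X$. One might expect the loss to stay bounded away from zero and to select a reasonable compromise. The following toy example shows that something else happens.

Let $X=(C,U)$, where $C$ is a fair bit and $U$ is an irrelevant uniform variable on $[0,1]$. Let $Y$ be $C$, flipped with probability $0.1$. The residual of the Bayes predictor is skewed in opposite directions in the two classes, so its HSIC-loss is positive. Now let $h_n$ output $C$, except that it outputs $1-C$ when the fractional part of $nU$ is below $0.1$. In both classes the residual equals $1$ with probability $0.09$, equals $-1$ with probability $0.09$, and is otherwise zero. Its dependence on $U$ oscillates, and the loss tends to zero. The loss thus prefers a classifier that is deliberately wrong on a tenth of the inputs.

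This raises our question: *when can residuals be made asymptotically independent of the inputs, and how much accuracy must be given up to do so?* Our contributions are as follows:

1. We identify all limiting residual laws. We show that the smallest limiting squared error $V$ is the same for all the usual kernels, and is a lower bound on every target distribution.
2. We characterize the families of probability laws that have a common convolution multiple, and compute $V$ up to an absolute constant. Among noises dominated by a variable $N$, the largest $V$ is of order $(\mathbb E N^3)^{2/3}$, while the minimax risk is at most $\mathbb E N^2$.
3. We compute $V$ exactly for binary labels with two noise levels on opposite sides of $1/2$. This extends a theorem of Kagan et al. (1999).
4. We list all classification problems in which probability-valued models can drive the loss to zero. Under binary label noise we determine what they learn, and we show that the effect is already present in a three-parameter model.

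## 2. Background and Setup

### 2.1 HSIC

Let $k$ and $l$ be kernels on instances and residuals, with reproducing kernel Hilbert spaces $\mathcal F$ and $\mathcal G$. We assume that both kernels are bounded and continuous. We also assume that each space is a dense subspace of $C_0$, the continuous functions vanishing at infinity. Gaussian and Laplace kernels of any bandwidth qualify (Sriperumbudur et al., 2011).

HSIC is the squared Hilbert-Schmidt norm of the cross-covariance operator (Gretton et al., 2005). In terms of four independent copies of a pair $(X,R)$,

$$\mathrm{HSIC}(X,R)=\mathbb E\,k(X_1,X_2)\big[l(R_1,R_2)-2l(R_1,R_3)+l(R_3,R_4)\big]. \tag{2}$$

It is therefore continuous under weak convergence of the joint law, and Lipschitz in total variation. Since the operator norm is at most the Hilbert-Schmidt norm,

$$|\mathrm{Cov}(s(X),g(R))|\le \|s\|_{\mathcal F}\,\|g\|_{\mathcal G}\,\mathrm{HSIC}(X,R)^{1/2}. \tag{3}$$

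The HSIC-loss is $\mathcal L(h)=\mathrm{HSIC}(X,Y-h(X))$. We call a sequence of measurable predictors *vanishing* if $\mathcal L(h_n)\to0$.

### 2.2 Source and Target Distributions

The source law $\mu$ of $X\in\mathbb R^d$ is assumed to have no atoms. We write $P_x$ for the law of $Y\in\mathbb R$ given $X=x$. Except in Theorems 4(a) and 5, we assume $\mathbb EY^2<\infty$. We set

$$f^\star(x)=\mathbb E[Y\mid X=x],\qquad \varepsilon=Y-f^\star(X),\qquad \sigma^2(x)=\mathrm{Var}(Y\mid X=x).$$

We do not assume (1).

A *target* is a probability measure $\tau\ll\mu$, used with the same conditional laws $P_x$. The mean squared error under it is $\mathrm{MSE}_\tau(h)$. The minimax risk over all targets is $\bar\sigma^2=\operatorname{ess\,sup}\sigma^2(x)$, and $f^\star$ attains it.

## 3. The Price of Independence

The infimum of $\mathcal L$ over real-valued predictors is always zero, because a predictor can drown the label in very large noise (Appendix A.2). The meaningful question is how accurate a predictor with a small loss can be.

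**Definition 1.** The *price of independence* is
$$V=\lim_{\delta\downarrow0}\ \inf\{\mathrm{MSE}_\mu(h):\mathcal L(h)\le\delta\}\in[0,\infty].$$

Both $\mathcal L$ and $\mathrm{MSE}_\mu$ are continuous on $L^2(\mu)$. Hence $V$ is unchanged if $h$ is restricted to a dense class, such as smooth functions or neural networks of unrestricted width.

**Definition 2.** A probability law $\rho$ is a *common multiple* of $(P_x)$ if there is a measurable family of probability laws $(Q_x)$ with $P_x*Q_x=\rho$ for $\mu$-almost every $x$.

In words, adding an independent noise $Z\sim Q_x$ to the label at $x$ makes its law the same everywhere. The link between the two definitions is that deterministic predictors can imitate randomized ones. The following lemma is standard in the theory of Young measures (Young, 1937; Balder, 1984).

**Lemma 3.** *Let $\mathcal Z$ be a compact metric space. Say that maps $Z_n:\mathbb R^d\to\mathcal Z$ converge to a family of laws $(Q_x)$ if*
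$$\int F(x,Z_n(x))\,d\mu\to\iint F(x,z)\,Q_x(dz)\,d\mu$$
*whenever $F$ is measurable in $x$, continuous in $z$, and $\sup_z|F(\cdot,z)|\in L^1(\mu)$. Then:*

*(a) Every sequence of measurable maps has a convergent subsequence.*

*(b) Every measurable family $(Q_x)$ is the limit of a sequence in which each $Z_n(X)$ has law $\int Q_x\,d\mu$.*

## 4. Theoretical Results

Proofs not given in the text are in the appendix.

### 4.1 The Price Is Paid on Every Target

**Theorem 4.**

*(a) The weak limits of the residual laws of vanishing sequences are exactly the common multiples of $(P_x)$.*

*(b) $V$ is the least variance of a common multiple, or $\infty$ if there is none. The minimum is attained when $V<\infty$.*

*(c) For every vanishing sequence and every target $\tau$,*
$$\liminf_n \mathrm{MSE}_\tau(h_n)\ge V.$$
*If $V<\infty$, a single vanishing sequence has $\mathrm{MSE}_\tau(h_n)\to V$ for all targets with bounded $d\tau/d\mu$.*

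Variances add under convolution, so $V\ge\bar\sigma^2$. The *best* limiting error of a vanishing sequence on any target is thus at least the *worst* error of $f^\star$. This holds even for a target on which the label is noiseless. The loss does close the gap between source and target performance, as Greenfeld and Shalit (2020) intend, but it does so by raising the error everywhere.

### 4.2 When Does a Common Multiple Exist?

Finitely many laws always have a common multiple, namely their convolution. A regression problem typically has a continuum of conditional laws. Write $I_j=[j-\frac12,j+\frac12)$ for $j\in\mathbb Z$.

**Theorem 5.** *The family $(P_x)$ has a common multiple if and only if, for some measurable centering $m$,*
$$\sum_{j\in\mathbb Z}\ \operatorname*{ess\,sup}_x\ P_x\big(m(x)+I_j\big)<\infty. \tag{4}$$
*The same criterion holds for an arbitrary set of laws on $\mathbb R$, with the supremum in place of the essential supremum and no measurability requirements.*

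In particular, there is one probability law that has *every* law on $[0,1]$ as a convolution factor.

Tightness of the family is not enough. Consider the laws $(1-\frac1n)\delta_0+\frac1n\delta_n$ for $n\ge2$. Condition (4) would force the centering to be bounded, and the sum would then diverge like the harmonic series.

The idea of the construction is to look for a law $\rho$ that has only very low frequencies. At those frequencies, deconvolution by $P_x$ is a convergent Neumann series. Condition (4) supplies one integrable function that dominates the terms of this series for all $x$. We build $\rho$ from that function, so that every deconvolution stays nonnegative.

### 4.3 The Size of the Price

Define a critical scale of the noise by
$$w_t(j)=\operatorname*{ess\,sup}_x\ \mathbb P(\varepsilon\in tI_j\mid X=x),\qquad \Lambda=\inf\Big\{t>0:\sum_{j}j^2\,w_t(j)\le1\Big\},$$
with $\inf\emptyset=\infty$.

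**Theorem 6.** *There is an absolute constant $C$ such that, for every distribution in our setup,*
$$\tfrac1{20}\Lambda^2\le V\le C\Lambda^2 .$$

If the supremum over $x$ is moved outside the sum, the same definition gives a scale between $\frac23\bar\sigma$ and $2\bar\sigma$. So robustness requires paying for the worst input. Independence requires paying, at each noise magnitude separately, for the input that is worst at that magnitude. This costs one extra moment.

**Corollary 7.** *Let $N\ge0$ with $\mathbb EN^2<\infty$. Consider all distributions for which $|\varepsilon|$, given $X=x$, is stochastically dominated by $N$ for almost every $x$. Then*
$$\tfrac1{74}(\mathbb EN^3)^{2/3}\ \le\ \sup V\ \le\ C'(\mathbb EN^3)^{2/3}$$
*for an absolute constant $C'$. The lower bound is met by a single distribution with $d=1$, $f^\star=0$ and symmetric noise.*

For example, bounded outliers that occur with probability $p$ give $\bar\sigma^2\le p$, but they can force $V$ to be of order $p^{2/3}$. If $\mathbb EN^3=\infty$, the zero predictor has error at most $\mathbb EN^2$ on every target, while the error of every vanishing sequence tends to infinity on every target.

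### 4.4 Binary Labels

Let $B_a$ be the Bernoulli law with mean $a$. For $Y\in\{0,1\}$, write $\eta(x)=\mathbb P(Y=1\mid X=x)$. Predictors may still take any real value.

**Theorem 8.** *Let $a\le\frac12\le b$ with $a\ne b$. Every common multiple of $B_a$ and $B_b$ has variance at least $a(1-a)+b(1-b)$. Consequently, if $a<\frac12<b$ lie in the essential range of $\eta$, then*
$$V\ge a(1-a)+b(1-b),$$
*with equality when $\eta$ takes only these two values.*

For two groups, the price is the sum of their noise variances, whereas the minimax risk is the maximum. If the essential range of $\eta$ contains an interval around $\frac12$, then $V\ge\frac12$. This is twice the error of the constant predictor $\frac12$.

### 4.5 Classification with Probability Outputs

In classification, $Y$ is a one-hot vector in $\{e_1,\dots,e_K\}$ and $h$ takes values in the probability simplex $\Delta$. The kernel $l$ is then a kernel on $\mathbb R^K$, and $\eta(x)$ is the vector of class probabilities. When only two classes occur, we identify $Y$, $h$ and $\eta$ with one of their two coordinates. For $K=2$, the results and proofs also apply to the loss computed from the scalar residual.

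**Theorem 9.** *A vanishing sequence with values in $\Delta$ exists if and only if one of the following holds almost surely:*

*(i) $\eta(X)$ is constant;*

*(ii) $Y$ is a function of $X$;*

*(iii) only two classes occur, and $\eta(X)$ takes exactly two values $a\neq b$.*

*In case (iii), take any such sequence. Under every target concentrated on $\{\eta=a\}$, the law of $h_n(X)$ converges weakly to $B_{1-b}$. The same holds with $a$ and $b$ exchanged.*

Case (iii) is the standard model of label noise, and the theorem says that the behavior in the toy example is unavoidable.

**Corollary 10.** *Let $c(X)\in\{0,1\}$ be a clean label that takes both values with positive probability. Let $Y$ be obtained by flipping class $i$ with probability $p_i<\frac12$. Then $\inf\mathcal L=0$ over $[0,1]$-valued predictors. For every vanishing sequence of such predictors and every target $\tau$,*
$$\tau\big(\mathbf 1\{h_n>\tfrac12\}\ne c\big)\ \to\ p_1\,\tau(c=0)+p_0\,\tau(c=1).$$
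*The limit is unchanged by the bias adjustment $h_n+\mathbb E[Y-h_n(X)]$.*

*Proof.* Apply Theorem 9 with $a=p_0$ and $b=1-p_1$. The prediction converges in law to $B_{p_1}$ on class $0$ and to $B_{1-p_0}$ on class $1$. The bias tends to $p_0-p_1\in(-\frac12,\frac12)$, which moves neither $0$ nor $1$ across the threshold. ∎

Each class is misclassified at the noise rate of the *other* class. The Bayes classifier makes no errors on the clean labels.

## 5. Related Work

The HSIC-loss was introduced by Mooij et al. (2009) for causal discovery, and adapted to covariate shift by Greenfeld and Shalit (2020). Mooij et al. (2016, Section 2.2.6) note that consistency of direct HSIC minimization may be hard to prove. Wornbard et al. (2026) allow input-dependent noise and develop inference for the HSIC between $X$ and $Y-f^\star(X)$, but they do not minimize it over predictors. Liu and Ruan (2024) study limitations of *maximizing* HSIC for feature selection.

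The closest statistical result we know is due to Fan et al. (2016). They give a heteroscedastic example in which a related criterion, minimum error entropy, is not minimized by $f^\star$. Our results concern HSIC and quantify the failure for every distribution in our setup. That deterministic dependence can approximate independence is classical (Kimeldorf and Sampson, 1978). We claim no novelty for this fact or for Lemma 3.

The factors of a fixed law form a tight family after centering (Parthasarathy et al., 1963). Ruzsa and Székely (1983) showed that an integrable function with positive integral can be made nonnegative by convolution with a nonzero nonnegative function. Pomatto et al. (2020) used their technique to obtain stochastic dominance after adding a geometric sum of independent noises. We borrow this geometric sum, and combine it with the local inversion argument behind Wiener's lemma. The additional point is to treat infinitely many laws at once, with a matching converse. We are not aware of an earlier version of Theorem 5 or 6. The sum in (4) is a Shtarkov (1987) sum.

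Kagan et al. (1999) proved that if $\xi\sim B_p$ with $p\ne\frac12$, $Z$ is independent of $\xi$, and $\xi+Z$ is symmetric, then $\mathrm{Var}Z\ge p(1-p)$. Other proofs and extensions are given by Pal (2008) and Madiman and Pollard (2026). A symmetric multiple of $B_p$ is also a multiple of $B_{1-p}$, so their inequality follows from the case $a+b=1$ of Theorem 8. The idea of testing against a function that changes sign under a unit shift comes from that line of work.

## 6. Worked Examples

We work out two standard models analytically.

### 6.1 Heteroscedastic Regression

A variable $\xi$ is *self-decomposable* if, for every $c\in(0,1)$, the law of $c\xi$ is a convolution factor of the law of $\xi$.

**Corollary 11.** *Let $Y=f^\star(X)+\sigma(X)\xi$, where $\xi$ is independent of $X$ with mean zero and variance one. Suppose that $\sigma$ has essential range $[0,1]$. Then $V$ equals the minimax risk $1$ if and only if $\xi$ is self-decomposable.*

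Gaussian, Laplace and shifted exponential noises are self-decomposable. For these three laws, which are the ones in the synthetic experiments of Greenfeld and Shalit (2020), the best vanishing sequence raises the noise at every input to the level of the noisiest input. Uniform noise is not self-decomposable, so it costs strictly more.

### 6.2 Logistic Regression

The effect does not require oscillating predictors or a large hypothesis class. Let $X=(C,sU)$, with $C$ a fair bit, $U$ an independent uniform variable on $[0,1]$, and $s>0$. Let $Y$ be $C$, flipped with probability $p\in(0,\frac12)$. Let $\mathcal H$ consist of the sigmoids of affine functions on $\mathbb R^2$. This model is well specified, and maximum likelihood eventually classifies $C$ without error.

**Theorem 12.** *Fix the kernels, $p$, and $\gamma>0$. There is $\delta>0$ such that, for $s\le\delta$, every $h\in\mathcal H$ with $\mathcal L(h)\le\inf_{\mathcal H}\mathcal L+\delta$ satisfies*
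$$\big|\,\mathbb P\big(\mathbf 1\{h(X)>\tfrac12\}\ne C\big)-p\,\big|\le\gamma .$$
*For each such $s$, suppose $\hat h_n$ minimizes the empirical HSIC-loss over $\mathcal H$ up to $o(1)$. Then, almost surely, $\hat h_n$ satisfies the same bound for all large $n$.*

The data lie on two parallel segments. The loss prefers a line that cuts a fraction $p$ off each segment to any line that separates them.

## 7. Conclusion

When the noise depends on the input, minimizing the HSIC-loss over a rich class produces a model that adds noise of its own. We determined when this is possible with tight residuals, what it costs up to an absolute constant, and what it does to a classifier trained on noisy binary labels.

The general results concern the limit of zero loss, so they do not describe early stopping or strong regularization. For noisy problems with three or more classes and nonconstant $\eta$, we show that the loss is bounded away from zero but do not identify its minimizers. Finding them, and finding the sharp constants in Theorem 6, are natural next steps.

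## Appendix: Proofs

### A.1 Proof of Lemma 3

Both sides of the required limit are bounded by the norm of $F$ in $L^1(\mu;C(\mathcal Z))$. Finite sums of products $s(x)g(z)$, with $s$ bounded and Lipschitz and $g$ continuous, are dense in that space. It suffices to check such products.

(a) The laws of $(X,Z_n(X))$ are tight. Take a weakly convergent subsequence, and disintegrate its limit over the first marginal $\mu$.

(b) Partition $\mathbb R^d$ into cubes of side $1/n$. On a cube $D$ of positive mass, the normalized measure $\mu|_D/\mu(D)$ has no atoms. It can therefore be mapped measurably to the law $\mu(D)^{-1}\int_DQ_x\,d\mu$. Let $Z_n$ be this map on $D$. Then $Z_n(X)$ has the stated law. The two sides agree exactly when $s$ is constant on cubes, so for Lipschitz $s$ they differ by $O(1/n)$. ∎

### A.2 Proof of Theorem 4

We use Lemma 3 with $\mathcal Z=\mathbb R\cup\{\infty\}$, and extend each $g\in C_0$ by $g(\infty)=0$. Write $R_n=Y-h_n(X)$. If $-h_n$ converges to $(Q_x)$, then for $s\in L^1(\mu)$ and $g\in C_0$,
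$$\mathbb E\,s(X)g(R_n)\to\int s\,u_g\,d\mu,\qquad u_g(x)=\iint g(y+z)\,P_x(dy)\,Q_x(dz). \tag{5}$$
Indeed, $z\mapsto\int g(y+z)P_x(dy)$ is continuous on $\mathcal Z$ by dominated convergence.

**Step 1: from added noise to predictors.** Given laws $(Q_x)$ on $\mathbb R$, choose $-h_n$ by Lemma 3(b). By (5), $(X,R_n)$ converges weakly to $(X,Y+Z)$, where $Z\sim Q_X$ is independent of $Y$ given $X$. Hence $\mathcal L(h_n)\to\mathrm{HSIC}(X,Y+Z)$. If $P_x*Q_x=\rho$ almost everywhere, the sequence is vanishing and its residual laws converge to $\rho$.

Taking $Q_x=\mathcal N(0,t^2)$ shows that $\inf\mathcal L=0$ in general. The laws of $(X,Y+Z)$ and $(X,Z)$ are then within $\mathbb E\min(1,|Y|/t)$ in total variation, which tends to zero as $t\to\infty$.

**Step 2: from predictors to added noise.** Let $(h_n)$ be vanishing. Pass to a subsequence along which $-h_n$ converges to some $(Q_x)$ on $\mathcal Z$. By (3) and (5), $\mathrm{Cov}(s(X),u_g(X))=0$ for all $s\in\mathcal F$ and $g\in\mathcal G$. As $\mathcal F$ is dense in $C_0$, each $u_g$ is constant almost everywhere.

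Apply this to a countable subset of $\mathcal G$ that is dense in $C_0$. It follows that the restriction of $P_x*Q_x$ to $\mathbb R$ is one sub-probability measure $\rho$ for almost every $x$. Taking $s=d\tau/d\mu$ in (5) gives
$$\mathbb E_\tau\, g(R_n)\to\int g\,d\rho\qquad\text{for every target $\tau$ and every } g\in C_0. \tag{6}$$
If the residuals are tight under some target, then $\rho$ has mass one. In that case $Q_x(\{\infty\})=0$ almost everywhere, and $\rho$ is a common multiple. Together with Step 1, this proves (a).

**Step 3: the lower bound.** Suppose $\liminf\mathrm{MSE}_\tau(h_n)<\infty$, and start from a subsequence that attains the lower limit. Its residuals are tight under $\tau$. Step 2 gives a common multiple $\rho$, and (6) gives
$$\int r^2\,d\rho\le\liminf_n\mathrm{MSE}_\tau(h_n).$$

**Step 4: the upper bound.** Let $\rho$ be a common multiple with variance $v<\infty$. After translations, $\rho$ is centered and $\rho=P_x^\circ*Q_x$, where $P_x^\circ$ is the conditional law of $\varepsilon$. Here $Q_x$ is centered with variance $v-\sigma^2(x)$.

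Choose $Z_n$ by Lemma 3(b) and put $h_n=f^\star-Z_n$. This sequence is vanishing, by Step 1 applied to $\varepsilon$. For a target with bounded density ratio,
$$\mathrm{MSE}_\tau(h_n)=\int(\sigma^2+Z_n^2)\,d\tau\to\int\big(\sigma^2(x)+\mathrm{Var}\,Q_x\big)\,d\tau=v .$$
To justify the limit, apply Lemma 3 to $\min(z^2,M)$. The truncation error tends to zero uniformly in $n$, because the law of $Z_n(X)$ is fixed and has a finite second moment.

Thus $V\le v$ for every common multiple. If $V<\infty$, Definition 1 provides a vanishing sequence with $\mathrm{MSE}_\mu(h_n)\to V$. Step 3 then provides a common multiple with variance at most $V$. This proves (b), and Steps 3 and 4 give (c). ∎

### A.3 Constructing a Common Multiple

**Lemma 13.** *Let $(P_x)$ be laws on $\mathbb R$ with $P_x(I_j)\le w(j)\le1$ for all $x$ and $j$. If $\sum_jw(j)<\infty$, they have a common multiple. If also $\sum_jj^2w(j)\le1$, it can be chosen with second moment at most an absolute constant $C$.*

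*Proof.* Fix a real even Schwartz function $\varphi$ with $\hat\varphi=1$ on $[-1,1]$. Fix also an even Schwartz probability density $g$ with $\hat g$ supported in $[-1,1]$. For instance, $g$ can be the normalized square of a real even Schwartz function with spectrum in $[-\frac12,\frac12]$. For $b\ge1$ write $\varphi_b(u)=\varphi(u/b)/b$ and $g_b(u)=g(u/b)/b$, and put
$$D_x=\varphi_b-P_x*\varphi_b .$$

**Step 1: one envelope for all $D_x$.** For $y\in I_j$ we have $|\varphi_b(u)-\varphi_b(u-y)|\le\omega_j(u)$, where
$$\omega_j(u)=|\varphi_b(u)-\varphi_b(u-j)|+\int_{-1/2}^{1/2}|\varphi_b'(u-j-s)|\,ds .$$
Therefore $|D_x|\le A:=\sum_jw(j)\,\omega_j$ for every $x$.

The first term of $\omega_j$ has integral at most $\min(2\|\varphi\|_1,\ |j|\|\varphi'\|_1/b)$, and the second has integral $\|\varphi'\|_1/b$. These bounds and a change of variables give, with $C_1$ depending only on $\varphi$,
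$$\int\omega_j\le C_1\min\Big(1,\frac{1+|j|}b\Big),\qquad \int u^2\omega_j(u)\,du\le C_1(b^2+j^2). \tag{7}$$
By dominated convergence, $\int A\to0$ as $b\to\infty$. Fix $b$ such that $a:=2\int A\le\frac12$.

**Step 2: the common multiple.** Define
$$r=(1-a)\sum_{n\ge0}(2A)^{*n}*g_b .$$
This is a bounded probability density. Its Fourier transform $(1-a)\hat g_b/(1-2\hat A)$ is supported in $[-1/b,1/b]$. Moreover $r=(1-a)g_b+2A*r$, so
$$A*r\le r/2. \tag{8}$$

**Step 3: the added noise.** Define
$$q_x=\sum_{n\ge0}D_x^{*n}*r .$$
By (8) and induction, $|D_x^{*n}*r|\le A^{*n}*r\le2^{-n}r$. The series therefore converges pointwise and in $L^1$, and
$$q_x\ge r-\sum_{n\ge1}2^{-n}r=0 .$$

Its Fourier transform is $\hat q_x=\hat r/(1-\hat D_x)$, where $|\hat D_x|\le\frac14$. On $[-1/b,1/b]$ we have $\hat\varphi_b=1$, and hence $1-\hat D_x=\hat P_x$. Outside this interval, $\hat q_x=\hat r=0$. So $\hat P_x\hat q_x=\hat r$ everywhere. This shows that $q_x$ is a probability density with $P_x*q_x=r$. The formula for $q_x$ is measurable in $x$ whenever $P_x$ is.

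**Step 4: the second moment.** Suppose $\sum j^2w(j)\le1$. Then $\sum w(j)\le2$ and $\sum(1+|j|)w(j)\le3$. By (7) we may take $b=\max(1,12C_1)$, and then $\int u^2A\le C_1(2b^2+1)$.

The density $r$ is that of $G+U_1+\dots+U_M$. Here all the variables are independent, $G\sim g_b$, $U_i\sim2A/a$, and $\mathbb P(M=n)=(1-a)a^n$. We have $\mathbb EG=0$ and $\mathbb EM^2=a(1+a)/(1-a)^2\le6a$. By Cauchy-Schwarz,
$$\int u^2r\le\mathbb EG^2+\mathbb EM^2\cdot\mathbb EU_1^2\le b^2\!\int u^2g+12\int u^2A .$$
The right side is bounded by an absolute constant. ∎

### A.4 Proof of Theorem 5

Suppose (4) holds. After discarding a null set, each essential supremum bounds the corresponding mass for every $x$. Apply Lemma 13 to the laws of $Y-m(x)$, and translate each $q_x$ by $-m(x)$.

Conversely, let $P_x*Q_x=\rho$. Choose $i$ with $c:=\rho(I_i)>0$. Since $c=\int Q_x(I_i-y)P_x(dy)$, some translate of $I_i$ has $Q_x$-mass at least $c$. That translate is covered by two cells. So we may let $n(x)$ be the least integer with $Q_x(I_{n(x)})\ge c/2$, and set $m(x)=-n(x)$.

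If $y\in m(x)+I_j$ and $z\in I_{n(x)}$, then $y+z\in[j-1,j+1)$. Hence
$$\tfrac c2\,P_x(m(x)+I_j)\le\rho\big([j-1,j+1)\big).$$
Taking the essential supremum and summing over $j$ bounds (4) by $4/c$. Both arguments apply unchanged to an arbitrary set of laws. ∎

### A.5 Proof of Theorem 6

If $\sum j^2w_t(j)\le1$, apply Lemma 13 to the conditional laws of $\varepsilon/t$. By Theorem 4(b), $V\le Ct^2$. Taking the infimum over such $t$ gives the upper bound.

For the lower bound we may assume $0<V<\infty$, since $V=0$ forces $\varepsilon=0$. Take a centered common multiple $\rho=P_x^\circ*Q_x$ of variance $V$. Both factors are centered and have variance at most $V$.

Put $t^2=20V$. By Chebyshev's inequality, each factor gives mass at most $\frac15$ to $\{|u|\ge t/2\}$. In particular $w_t(1)+w_t(-1)\le\frac25$.

For $|j|\ge2$ let $J_j=((j-1)t,(j+1)t)$. Since $tI_j+(-t/2,t/2)\subseteq J_j$, we have $\frac45w_t(j)\le\rho(J_j)$. On $J_j$ we have $|r|\ge|j|t/2$, and each point lies in at most two of these intervals. Therefore
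$$\sum_{|j|\ge2}j^2w_t(j)\le\frac54\cdot\frac4{t^2}\cdot2\int r^2d\rho=\frac12 .$$
The full sum is less than one, so $\Lambda^2\le20V$. ∎

### A.6 Proof of Corollary 7

For $j\ne0$, domination gives $w_t(j)\le\mathbb P(N\ge|j|t/2)$. Hence
$$\sum_jj^2w_t(j)\le2\,\mathbb E\sum_{1\le j\le2N/t}j^2\le16\,\mathbb EN^3/t^3 .$$
So $\Lambda^3\le16\,\mathbb EN^3$, and Theorem 6 gives the upper bound.

For the lower bound, let $X$ have a positive density on $(0,\infty)$. Set $Y=\xi X\mathbf 1\{N>X\}$, where $\xi$ is a random sign and $X,N,\xi$ are independent. Then $f^\star=0$ and $|Y|\le N$. For $j\ge1$, right-continuity of the tail gives $w_t(\pm j)=\frac12\mathbb P(N>(j-\frac12)t)$. Since $j\ge2u/3$ for $u\in I_j$,
$$\sum_jj^2w_t(j)\ge\frac49\int_{1/2}^\infty u^2\,\mathbb P(N>ut)\,du\ge\frac4{27}\Big(\frac{\mathbb EN^3}{t^3}-\frac18\Big).$$
Thus $\Lambda^3\ge\mathbb EN^3/7$. Theorem 6 and $20\cdot7^{2/3}<74$ complete the proof. ∎

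### A.7 Proof of Theorem 8

Let $\rho=B_a*Q_a=B_b*Q_b$ have variance $v<\infty$. Put $\alpha=\frac12-a$ and $\beta=b-\frac12$, so that $\alpha,\beta\ge0$ and $\alpha+\beta>0$. At frequency $\pi$, the characteristic functions of $B_a$ and $B_b$ equal $2\alpha$ and $-2\beta$. Hence $\alpha\hat Q_a(\pi)+\beta\hat Q_b(\pi)=0$. The probability law
$$M=\frac{\alpha Q_a+\beta Q_b}{\alpha+\beta}$$
therefore satisfies $\hat M(\pi)=0$.

For all real $z$ we have $\cos\pi z\ge\pi(\frac14-z^2)$. Indeed, the difference is even and vanishes at $z=\frac12$. Its derivative $\pi(2z-\sin\pi z)$ is nonpositive on $[0,\frac12]$ and nonnegative beyond. Integrating this inequality against $M$, recentered at its mean, gives $\mathrm{Var}\,M\ge\frac14$.

The variances of $Q_a$ and $Q_b$ are $v-\frac14+\alpha^2$ and $v-\frac14+\beta^2$, and their means differ by $\alpha+\beta$. Thus
$$\tfrac14\le\mathrm{Var}\,M=v-\tfrac14+\frac{\alpha^3+\beta^3}{\alpha+\beta}+\alpha\beta=v-\tfrac14+\alpha^2+\beta^2 .$$
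This is the claimed bound $v\ge a(1-a)+b(1-b)$.

For the statement about $V$, use Theorem 4(b). Choose inputs outside the exceptional null set at which $\eta$ tends to $a$ and to $b$, and pass to the limit. In the two-valued case, $B_a*B_b$ attains the bound. ∎

### A.8 Proof of Theorem 9

**Lemma 14.** *Let $\eta\ne\eta'$ be probability vectors, and let $\nu,\nu'$ be laws on $\Delta$. Draw $J\sim\eta$ and $H\sim\nu$ independently, and likewise $J'\sim\eta'$ and $H'\sim\nu'$. Suppose that $e_J-H$ and $e_{J'}-H'$ have the same law. Then $\eta$ and $\eta'$ are supported on a common pair of classes $\{i,j\}$, and*
$$\nu=(1-\eta_i')\,\delta_{e_i}+\eta_i'\,\delta_{e_j}.$$

*Proof.* A nonzero residual $e_m-u$ determines both $m$ and $u$, because $m$ is its only positive coordinate.

Let $\Delta^\circ$ be the simplex without its vertices. It follows that $\eta_m\nu(\Delta^\circ)=\eta'_m\nu'(\Delta^\circ)$ for every $m$. Summing over $m$ shows that the two masses are equal. Since $\eta\ne\eta'$, both are zero.

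So $\nu$ and $\nu'$ are given by probability vectors $q$ and $q'$ on the vertices, and $q_i\eta_m=q'_i\eta'_m$ whenever $i\ne m$. In other words, $q\eta^\top-q'\eta'^\top$ is diagonal. Its column sums show that its diagonal is $v=\eta-\eta'$, and its row sums show that $q-q'=v$.

The matrix has rank at most two, and the entries of $v\ne0$ sum to zero. Hence $v=t(e_i-e_j)$ for some $i\ne j$ and $t\ne0$. Substituting $q'=q-v$ and $\eta'=\eta-v$ gives
$$qv^\top+v\eta^\top-vv^\top=\mathrm{diag}(v).$$
For $m\notin\{i,j\}$, the entries $(i,m)$ and $(m,i)$ give $\eta_m=q_m=0$, and then also $\eta'_m=0$. The entry $(i,i)$ gives $q_i+\eta_i-t=1$, that is, $q_i=1-\eta_i'$. ∎

Now let $(h_n)$ be vanishing. By Lemma 3(a) with $\mathcal Z=\Delta$, a subsequence converges to some $(\nu_x)$. As in Step 2 of A.2, the residual law generated by $\eta(x)$ and $\nu_x$ is the same for all $x$ in a set of full measure. No mass can escape, because the residuals are bounded.

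If (i) and (ii) both fail, choose $x$ in this set such that $\eta(x)$ is not a vertex. Apply Lemma 14 to $x$ and any $x'$ in the set with $\eta(x')\ne\eta(x)$. The pair $\{i,j\}$ must be the support of $\eta(x)$, and $\eta(x')$ is determined by $\nu_x$. So (iii) holds.

In case (iii), Lemma 14 gives $\nu_x=B_{1-b}$ on $\{\eta=a\}$ and $\nu_x=B_{1-a}$ on $\{\eta=b\}$. Every subsequential limit is therefore the same, and the whole sequence converges in the sense of Lemma 3. Testing against $F(x,z)=\frac{d\tau}{d\mu}(x)g(z)$ gives the statement about targets.

Conversely, $h=\eta$ has zero loss in cases (i) and (ii). In case (iii), the family $(\nu_x)$ just described gives, in both groups, the residual $1$ with probability $ab$ and $-1$ with probability $(1-a)(1-b)$. The residual is otherwise zero. Lemma 3(b) then supplies a vanishing sequence, as in Step 1 of A.2. ∎

### A.9 Proof of Corollary 11

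Suppose $V=1$, and let $\rho$ be a centered common multiple of variance one. Then $\rho=\mathrm{Law}(\sigma(x)\xi)*Q_x$, where $Q_x$ is centered with variance $1-\sigma^2(x)$. Letting $\sigma(x)\to1$ shows that $\rho=\mathrm{Law}(\xi)$. So $\mathrm{Law}(c\xi)$ is a factor of $\mathrm{Law}(\xi)$ for a dense set of $c\in(0,1)$. The laws $Q_x$ are tight, so this extends to all $c\in(0,1)$.

Conversely, a self-decomposable law is infinitely divisible, so its characteristic function $\psi$ has no zeros (Sato, 1999). The cofactor has characteristic function $\psi(u)/\psi(cu)$, and is weakly continuous in $c\in[0,1]$. Hence $\mathrm{Law}(\xi)$ is a common multiple, and $V=1$. ∎

### A.10 Proof of Theorem 12

Let $\mathcal L_0(h)=\mathrm{HSIC}((C,0),\,Y-h(X))$. By (2) and the continuity of $k$,
$$\sup_h|\mathcal L(h)-\mathcal L_0(h)|\le\kappa(s),\qquad\text{where }\kappa(s)\to0\text{ as }s\to0 .$$
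Since $C$ is a fair bit,
$$\mathcal L_0(h)=\tfrac1{16}\,\big\|k(\cdot,(1,0))-k(\cdot,(0,0))\big\|_{\mathcal F}^2\ \|m_1-m_0\|_{\mathcal G}^2,$$
where $m_c$ is the mean embedding of the residual given $C=c$. The first norm is positive because $\mathcal F$ separates points.

The half-plane classifier $\mathbf 1\{U<p+(1-2p)C\}$ is an almost sure limit of members of $\mathcal H$. Its residual is independent of $C$. Hence $\inf_{\mathcal H}\mathcal L\le\kappa(s)$.

If the first claim failed, there would be $s_n\to0$ and $h_n\in\mathcal H$ with $\mathcal L_0(h_n)\to0$ and classification error outside $[p-\gamma,p+\gamma]$. Along a subsequence, the laws of $h_n(X)$ given $C=c$ converge to laws $\nu_c$ on $[0,1]$. Given $C$, the label is independent of the prediction. The two limiting residual laws have the same mean embedding, so they are equal. Lemma 14 gives $\nu_0=B_p$ and $\nu_1=B_{1-p}$. The classification error therefore tends to $p$, a contradiction.

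For the second claim, fix $s$. It suffices to show that the empirical loss converges to $\mathcal L$ uniformly over $\mathcal H$, almost surely. Up to a factor $n^2/(n-1)^2$, the empirical loss is (2) evaluated at the empirical measure.

Instances and residuals lie in fixed compact sets, on which $k$ and $l$ can be approximated uniformly by polynomials. Up to an arbitrarily small uniform error, (2) is then a fixed polynomial in finitely many means of the form $\mathbb E\,f(X)g(Y-h(X))$, with $f$ and $g$ polynomials. Now
$$g(Y-h(X))=g(Y)-\int_0^1\big[Yg'(1-u)+(1-Y)g'(-u)\big]\,\mathbf 1\{h(X)>u\}\,du .$$
Each set $\{h>u\}$ is a half-plane, the empty set, or the whole plane. These sets form a Vapnik-Chervonenkis class. Apply the uniform strong law of large numbers over this class, with the bounded weights $f(X)Y$ and $f(X)(1-Y)$. This gives uniform convergence of each of the finitely many means, and hence of the loss. ∎
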